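# A FROBENIUS CRITERION FOR MONOTONE LINEAR GENERALIZED EQUATIONS WITH A MOVING MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the generalized equation $0\in(A+tB)x+a+tb+M(x)$ in $R^n$, where $A+tB$ is positive semidefinite, with nonzero symmetric part $S_t$, for $t$ in a neighborhood of $[0,1]$. The operator $M$ is maximal monotone and satisfies Robinson's interiority condition. The vector $S_tx$ is the same for all solutions $x$. We give necessary and sufficient conditions for it to be, for every such $M$, Lipschitz in $t$, of bounded variation, or differentiable almost everywhere. The last property holds exactly when the form $\langle Bx+b,dx\rangle$ satisfies the Frobenius integrability condition on the translates of $\ker S_t$. Otherwise some $M$ makes $S_tx$ nowhere differentiable. This behavior occurs in a complementarity problem over a closed convex cone, and in a semi-infinite convex quadratic program in five variables.

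AMS Subject Classifications: 47H05, 90C31, 90C33.

Key Words: Monotone operators, generalized equations, sensitivity analysis, Frobenius condition, Heisenberg group

## SIGNIFICANCE AND EXPLANATION

An equilibrium or optimization problem may have many solutions and yet determine certain quantities uniquely. One would like to speak of the rates at which those quantities change when the coefficients of the problem change.

For monotone linear problems whose coefficients move along a line, we give a rank test that decides whether such rates must exist almost everywhere. If the test fails, they may exist nowhere. A second test decides whether the path of the quantities must have finite length.

## 1. INTRODUCTION.

This paper studies the uniquely determined part of the solution of

$$0\in Ax+a+M(x), \tag{1.1}$$

where $M$ is a maximal monotone operator on $R^n$ and $A$ is positive semidefinite but not necessarily symmetric. For maximal monotone $F$ and $G$ with $F^{-1}$ strictly monotone, Robinson [15] showed that $\Phi=(I+G\circ F^{-1})^{-1}$ is single-valued, and that it is continuous on the interior of the image of $F+G$. He applied $\Phi$ to (1.1) with $F$ equal to the symmetric part $S$ of $A$. Then $\Phi(0)=Sx$ for every solution $x$, and this extends a result of Adler and Gale [1].

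Robinson's continuity theorem lets the vector $a$ move. We ask how regular $Sx$ is when the pair $(A,a)$ moves along a line. Section 2 states the answer and reduces it to an inequality between pairs of solutions. Sections 3 and 4 prove that our conditions are sufficient and necessary. Section 5 treats complementarity problems and convex programs, and shows that for a fixed $M$ and $S$ the irregular lines are exceptional.

Earlier work gives Lipschitz-type estimates under polyhedrality [13] or strong regularity [14]. Recent differentiability and Lipschitz results for monotone inclusions, under further regularity hypotheses, are in [4, 17]. Without such hypotheses Lipschitz continuity can fail, even for strongly convex programs [3, 16]. What generally remains is a Hölder estimate with exponent $1/2$; see [5, Ch. 4] and the survey [11]. That estimate says nothing about bounded variation or differentiability, and to our knowledge no criterion for either property was known. One of our constructions uses a phenomenon from the geometry of the Heisenberg group [2, 10], which we discuss in Section 4.

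We write $J=[0,1]$, and $H^1$ for the absolutely continuous functions on $J$ with square-integrable derivative. For $s<t$ in $J$ we put $h=t-s$ and $\Delta f=f_t-f_s$. The letter $C$ denotes constants independent of $s$ and $t$. For $v,w\in R^2$ we put $v\times w=v^1w^2-v^2w^1$. We use three groups of standard facts.

- Every monotone operator has a maximal monotone extension. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is onto [6, Ch. 2].
- (F. Riesz) If $\sum|\Delta f|^2/h\le C$ for every partition of $J$, then $f\in H^1$ and $\int|f'|^2\le C$ [12, §36].
- (Stepanov) A function is differentiable at almost every $s$ at which $f_t-f_s=O(|t-s|)$ as $t\to s$ [7, 3.1.9].

## 2. A CRITERION FOR REGULARITY.

Let $A_t=A+tB$ and $a_t=a+tb$, and consider

$$0\in A_tx+a_t+M(x),\qquad t\in J. \tag{2.1}$$

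We assume that $A_t$ is positive semidefinite for all $t$ in an open interval containing $J$, and we denote its symmetric part by $S_t$. A nonnegative affine function on an open interval vanishes everywhere or nowhere. Applying this to $\langle A_tv,v\rangle$, we see that $N:=\ker S_t$ is independent of $t$, and hence that $(B+B^T)N=\{0\}$. We assume $N\ne R^n$. If $P$ is the orthogonal projector onto $N^\perp$, there are constants $0<\mu\le\Lambda$ with

$$\mu|Pv|^2\le\langle A_tv,v\rangle\le\Lambda|Pv|^2\qquad(t\in J,\ v\in R^n). \tag{2.2}$$

Call $M$ *admissible* if it is maximal monotone and $-a_t\in\operatorname{int}\operatorname{im}(A_t+M)$ for each $t\in J$. This is the hypothesis of Robinson's continuity theorem. For admissible $M$ define

$$\varphi(t):=S_tx,\qquad x\text{ any solution of (2.1)}.$$

This is independent of the choice of $x$ [15, Th. 3].

The direction of the line is recorded by the differential form

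$$\theta:=-\langle Bx+b,dx\rangle,\qquad\text{that is,}\qquad\theta_x(v)=-\langle Bx+b,v\rangle .$$

We have $d\theta=2\omega$, where $\omega(v,v')=\frac12(\langle Bv',v\rangle-\langle Bv,v'\rangle)$. On $N$ this reduces to $\omega(v,v')=-\langle Bv,v'\rangle$. We say that a form *vanishes along* $N$ if, at every point of $R^n$, it is zero whenever all its arguments belong to $N$.

**THEOREM 1:** *Under the above assumptions, $\varphi$ is Hölder continuous with exponent $1/2$ for each admissible $M$. Moreover:*

*(a) $\varphi$ is Lipschitz for every admissible $M$ if and only if $\theta$ vanishes along $N$.*

*(b) $\varphi$ has bounded variation for every admissible $M$ if and only if either $d\theta$ vanishes along $N$, or $\theta\wedge d\theta$ is the zero form on $R^n$. In that case $\varphi\in H^1$.*

*(c) $\varphi$ is differentiable almost everywhere for every admissible $M$ if and only if $\theta\wedge d\theta$ vanishes along $N$. Otherwise, for some admissible $M$, $\varphi$ is differentiable at no point of $(0,1)$.*

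These conditions are rank tests. The wedge product of a nonzero covector and a nonzero two-form is zero exactly when the two-form has rank two and the covector lies in its range. With $Q=I-P$, the conditions therefore read:

- (a) $Q[B\ \ b]=0$;
- (b) $QBQ=0$ or $\operatorname{rank}[B\ \ B^T\ \ b]\le2$;
- (c) $QBQ=0$ or $\operatorname{rank}Q[B\ \ b]\le2$.

For example, write $x=(u,\xi^1,\xi^2,z)$, let $A=\operatorname{diag}(1,0,0,0)$, and let $B$ be skew. All four possibilities occur.

| $\theta$ | behavior of $\varphi$ |
|---|---|
| $du$ | Lipschitz |
| $dz$ | in $H^1$, possibly not Lipschitz |
| $du+\xi^1d\xi^2-\xi^2d\xi^1$ | differentiable a.e., possibly of unbounded variation |
| $dz+\xi^1d\xi^2-\xi^2d\xi^1$ | possibly nowhere differentiable |

The proof begins with a description of all possible paths of solutions. Put

$$\Theta(x,x'):=\int_{[x,x']}\theta=-\left\langle\tfrac12B(x+x')+b,\;x'-x\right\rangle .$$

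**PROPOSITION 2:** *Let $(x_t)_{t\in J}$ be any family of points in $R^n$. There is an admissible $M$ for which each $x_t$ solves (2.1) if and only if the family is bounded and*

$$\langle A_{(s+t)/2}\,\Delta x,\Delta x\rangle\le h\,\Theta(x_s,x_t)\qquad(s<t). \tag{2.3}$$

PROOF: Put $y_t=-A_tx_t-a_t$. Then

$$\Delta y=-A_{(s+t)/2}\,\Delta x-h\left(\tfrac12B(x_s+x_t)+b\right),$$

so (2.3) says precisely that the set $\{(x_t,y_t)\}$ is monotone.

Suppose the $x_t$ are solutions for an admissible $M$. Then (2.3) holds, and it remains to prove boundedness. Fix $s$. For some $\delta>0$, each of the $2n$ vectors $q_j$ obtained by multiplying a coordinate vector by $\pm\delta$ belongs to $A_sv_j+a_s+M(v_j)$ for some $v_j$. Monotonicity of $A_t+M$ gives

$$\langle q_j+(t-s)(Bv_j+b),\;v_j-x_t\rangle\ge0$$

for all $j$ and all $t\in J$. Thus $|x_t|\le C+C|t-s|\,|x_t|$, with constants that may depend on the fixed $s$. The family is therefore bounded near $s$, and by compactness it is bounded on $J$.

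Conversely, suppose the family is bounded and satisfies (2.3). Extend $\{(x_t,y_t)\}$ to a maximal monotone operator. Obtain $M$ by adding the normal cone operator of a closed ball that contains every $x_t$ in its interior. Then $y_t\in M(x_t)$, and $M$ and $A_t+M$ are maximal monotone with bounded domain. Hence $A_t+M$ is onto and $M$ is admissible. ∎

Given an admissible $M$, choose any solutions $x_t$; no continuity or measurability is needed. Put $u_t=Px_t$. Then $\varphi(t)=S_tu_t$, and $S_t$ is invertible on $N^\perp$ and smooth in $t$. Each property in Theorem 1 therefore holds for $\varphi$ exactly when it holds for $u$. From (2.2) and (2.3),

$$\mu|\Delta u|^2\le h\,\Theta(x_s,x_t). \tag{2.4}$$

Since the $x_t$ are bounded, this proves the Hölder estimate.

## 3. SUFFICIENCY OF THE CONDITIONS.

Let $\sigma$ be a one-form with affine coefficients such that $\theta-\sigma$ vanishes along $N$. The integral of $\theta-\sigma$ over $[x_s,x_t]$ is then at most $C|\Delta u|$. Absorbing this term in (2.4), we obtain

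$$\frac\mu2\,\frac{|\Delta u|^2}{h}\le\int_{[x_s,x_t]}\sigma+Ch. \tag{3.1}$$

We shall take $\sigma$ to be zero, exact, or the form supplied by the next lemma.

**LEMMA 3:** *Suppose that $\theta\wedge d\theta$ vanishes along $N$ but $d\theta$ does not. Then there are an affine map $\eta:R^n\to R^2$ and a one-form $\beta$ on $N^\perp$ with affine coefficients such that*

$$\theta=\sigma+P^*\beta,\qquad\sigma:=\eta^1d\eta^2-\eta^2d\eta^1,$$

*where $P^*$ denotes pullback. The map $x\mapsto(Px,\eta(x))$ is onto $N^\perp\times R^2$. Further, $\theta\wedge d\theta=0$ on $R^n$ if and only if $\beta=0$.*

PROOF: Choose $e_1,e_2\in N$ with $\omega(e_1,e_2)=1$, and put $\eta^i(x)=\theta_x(e_i)$. For $e\in N$ we have $d\eta^i(e)=\omega(e,e_i)$. In particular $d\eta(e_1)=(0,1)$ and $d\eta(e_2)=(-1,0)$, which proves surjectivity.

For $e\in N$, the vanishing of $\theta\wedge d\theta$ on $(e,e_1,e_2)$ reads

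$$\theta_x(e)+\eta^1(x)\,\omega(e_2,e)+\eta^2(x)\,\omega(e,e_1)=0,$$

that is, $\theta_x(e)=\sigma_x(e)$. Writing $\theta-\sigma=\langle B'x+b',dx\rangle$, we conclude that $b'\in N^\perp$ and $B'^TN=\{0\}$. The matrix of $\sigma$ is skew, so $B'+B'^T=-(B+B^T)$, and this matrix annihilates $N$. Hence $B'N=\{0\}$ also, and $\theta-\sigma$ has the form $P^*\beta$.

Finally, $\sigma\wedge d\sigma=0$, and expansion of the product gives $(\theta\wedge d\theta)_x(v,e_1,e_2)=2\beta_{Px}(Pv)$. These two identities prove the last assertion. ∎

For this $\sigma$ we have $\int_{[x,x']}\sigma=\eta(x)\times\eta(x')$. We therefore need some information about plane paths that turn backward only slowly.

**LEMMA 4:** *Let $\eta_t\in R^2$ satisfy $|\eta_t|\le R$ and $\eta_s\times\eta_t\ge-ch$ for $s<t$ in $J$, where $c\ge0$.*

*(i) For almost every $s$, $\eta_s\times\eta_t=O(|t-s|)$ as $t\to s$.*

*(ii) If $c=0$, then $\sum_i\eta_{t_{i-1}}\times\eta_{t_i}\le2\pi R^2$ for every partition $(t_i)$ of $J$.*

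PROOF: (i) The assertion is trivial where $\eta_s=0$. The rest of $J$ is a countable union of sets $E$ on each of which $|\eta_t|\ge\rho$ for some $\rho>0$, and $\nu_t:=\eta_t/|\eta_t|$ has an angle $\alpha_t$ lying in a fixed interval of length one.

Since $\sin x\ge x/2$ on $[0,1]$, the hypothesis makes $\alpha_t+2ct/\rho^2$ nondecreasing on $E$. Extend it to a nondecreasing function on $J$. Almost every $s\in E$ is a point of differentiability of this extension and a density point of the closure of $E$. Fix such an $s$.

For $t>s$ close to $s$, density provides $t'\in E$ with $t<t'<t+h$. Then $|\nu_{t'}-\nu_s|=O(h)$, and the hypothesis gives $\nu_{t'}\times\eta_t\le ch/\rho$. Thus

$$\nu_s\times\eta_t\le ch/\rho+R|\nu_{t'}-\nu_s|=O(h).$$

The corresponding lower bound is part of the hypothesis. The case $t<s$ follows by reversing both time and the orientation of the plane.

(ii) Put $v_i=\eta_{t_i}$. The $i$th term is twice the area of the triangle with vertices $0,v_{i-1},v_i$. It suffices to show that these triangles have disjoint interiors. A common interior point of the $i$th and $j$th triangles, $i<j$, would have the form

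$$v=\lambda_1v_{i-1}+\lambda_2v_i=\lambda_3v_{j-1}+\lambda_4v_j,\qquad\lambda_k>0.$$

Then $0=v\times v$ is a sum of four nonnegative terms, so $v_{i-1}\times v_j=v_i\times v_j=0$. As $v_{i-1}$ and $v_i$ are independent, $v_j=0$. The $j$th triangle then has no interior, a contradiction. ∎

PROOF OF SUFFICIENCY IN THEOREM 1: If $\theta$ vanishes along $N$, then (3.1) with $\sigma=0$ shows that $u$ is Lipschitz.

Next suppose $d\theta$ vanishes along $N$, and put $V(x)=\theta_{Px}(x-Px)$. For $e\in N$,

$$\theta_x(e)-dV_x(e)=\omega(x-Px,e)=0,$$

so we may take $\sigma=dV$. The right side of (3.1) becomes $V(x_t)-V(x_s)+Ch$, which telescopes over any partition. Hence $u\in H^1$, and the conclusions of (b) and (c) hold.

In the remaining cases of (b) and (c), Lemma 3 applies. Put $\eta_t=\eta(x_t)$. Then (3.1) becomes

$$\frac\mu2\,\frac{|\Delta u|^2}h\le\eta_s\times\eta_t+Ch.$$

The left side is nonnegative, so Lemma 4(i) applies. It gives $u_t-u_s=O(|t-s|)$ for almost every $s$, and Stepanov's theorem proves (c).

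If in addition $\theta\wedge d\theta=0$ on $R^n$, then $\beta=0$, and (2.4) reads $\mu|\Delta u|^2/h\le\eta_s\times\eta_t$. Lemma 4(ii) gives $u\in H^1$, which proves (b). ∎

## 4. NECESSITY OF THE CONDITIONS.

When the condition in (a) or (c) fails, we shall be able to prescribe $\varphi$ almost at will. Say that $w:J\to N^\perp$ *occurs* if there are $u^0\in N^\perp$, $\varepsilon>0$ and an admissible $M$ such that $\varphi(t)=S_t(u^0+\varepsilon w_t)$ on $J$.

For $d\ge0$ let $\omega_d$ be the standard symplectic form on $R^{2d}$, so that $\omega_1(\xi,\xi')=\xi\times\xi'$. For $p=(\xi,z)$ and $p'=(\xi',z')$ in $R^{2d}\times R$, put

$$\tau(p,p'):=z'-z+\omega_d(\xi,\xi').$$

**LEMMA 5:** *Suppose $\theta\wedge(d\theta)^d$ does not vanish along $N$. Let $w:J\to N^\perp$. If there are a bounded $p:J\to R^{2d+1}$ and $c>0$ with*

$$\tau(p_s,p_t)\ge c\left(h+|\Delta w|^2/h\right)\qquad(s<t), \tag{4.1}$$

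*then $w$ occurs.*

PROOF: Choose a point $x^0$ and a subspace $E\subset N$ of dimension $2d+1$ on which $\theta_{x^0}\wedge\omega^d\ne0$. The restriction of $\omega$ to $E$ has rank $2d$, and its kernel is spanned by a vector $e_0$ with $\theta_{x^0}(e_0)\ne0$. Identify a complement of $e_0$ in $E$, equipped with $\omega$, with $(R^{2d},\omega_d)$. For $y$ near $x^0$ and $p=(\xi,z)$ define

$$\Psi(y,p)=y+\xi+\frac{z-\theta_y(\xi)}{\theta_y(e_0)}\,e_0 .$$

For $e,e'\in N$ we have $\Theta(y+e,y+e')=\theta_y(e'-e)+\omega(e,e')$. Consequently

$$\Theta(\Psi(y,p),\Psi(y,p'))=\tau(p,p').$$

By (4.1), $w$ is bounded. For small $\varepsilon>0$ the family $x_t=\Psi(x^0+\varepsilon w_t,p_t)$ is therefore defined and bounded, and $Px_t=Px^0+\varepsilon w_t$. Since $\Psi$ and $\Theta$ are smooth,

$$\Theta(x_s,x_t)\ge\tau(p_s,p_t)-C\varepsilon|\Delta w|\ge(c-C\varepsilon)\left(h+|\Delta w|^2/h\right),$$

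with $C$ independent of $\varepsilon$. For small $\varepsilon$ the right side is at least $\Lambda\varepsilon^2|\Delta w|^2/h$. Then (2.2) gives (2.3), and Proposition 2 supplies $M$. ∎

Up to normalization, $\tau(p,p')$ is the vertical coordinate of $p^{-1}p'$ in the Heisenberg group. When $d\ge1$ it is not additive along a path, and its sums over fine partitions can be unbounded although every value is positive. This phenomenon is known. Kozhevnikov [10] found vertical curves in that group with infinite two-dimensional Hausdorff measure, and Antonelli and Young [2] found, in a wider class, vertical curves of dimension greater than two. We need an explicit version with a lower bound for every pair of points.

**LEMMA 6:** *(i) There is a continuous $p:J\to R^3$ with $\tau(p_s,p_t)\ge h^{10/11}/32$ for all $s<t$.*

*(ii) For each $d\ge1$ there is a bounded $p:J\to R^{2d+1}$ with $\tau(p_s,p_t)\ge h^\kappa/3$ for all $s<t$, where $\kappa=6/\log_2(2d)$.*

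PROOF: In both parts we choose functions $f_j:J\to R^{2d}$, $j\ge0$, of geometrically decreasing size, and set

$$p=(\xi,z),\qquad\xi=\sum_jf_j,\qquad z=-\sum_{j<k}\omega_d(f_j,f_k).$$

Expansion gives

$$\tau(p_s,p_t)=\sum_j\omega_d(f_j(s),f_j(t))+\sum_{j<k}\omega_d\big(f_j(s)-f_j(t),\,f_k(s)+f_k(t)\big). \tag{4.2}$$

(i) Let $r=2^{-5}$ and $L=2^{11}$, so that $r^2L=2$. Take $f_j(t)=r^j(\cos L^jt,\sin L^jt)$. We have $|\Delta f_j|\le r^j\min(2,L^jh)$ and $\sum_{k>j}2r^k=\frac2{31}r^j$. Hence (4.2) yields

$$\tau(p_s,p_t)\ge\sum_jr^{2j}g(L^jh),\qquad g(x):=\sin x-\tfrac2{31}\min(2,x).$$

On $[0,1]$ we have $\sin x\ge\frac56x$, so $g(x)\ge\frac34x$. For all $x\ge0$ we have $\sin x\ge-\frac14x$, so $g(x)\ge-\frac13x$. Also $g\ge-2$.

Choose $m\ge0$ with $L^mh\le1<L^{m+1}h$. The terms with $j<m$ are nonnegative. The term $j=m$ is at least $\frac34\,2^mh$, and the term $j=m+1$ is at least $-\frac23\,2^mh$. The remaining terms total at least

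$$-\tfrac2{1023}\,r^{2(m+1)}\ge-\tfrac4{1023}\,2^mh .$$

Therefore $\tau(p_s,p_t)\ge2^mh/16$. Since $2^{m+1}>h^{-1/11}$, (i) follows.

(ii) Put $q=2d$ and $r=1/8$. Every skew form on $R^{2d}$ is a linear pullback of $\omega_d$. Hence there are $v_0,\dots,v_{q-1}\in R^{2d}$ with $\omega_d(v_i,v_k)=\operatorname{sign}(k-i)$. Fix an expansion $t=\sum_{j\ge0}n_j(t)q^{-j-1}$ in base $q$ for each $t\in J$, and take $f_j(t)=r^jv_{n_j(t)}$.

For $s<t$, let $m$ be the first index at which the digits differ. Then $n_m(s)<n_m(t)$ and $h\le q^{-m}$. All terms of (4.2) with $j<m$ vanish, so

$$\tau(p_s,p_t)\ge r^{2m}-\sum_{j>m}r^{2j}-4\sum_{m\le j<k}r^{j+k}=r^{2m}\left(1-\tfrac1{63}-\tfrac47\cdot\tfrac{64}{63}\right)\ge\tfrac13r^{2m}.$$

Finally $r^{2m}=q^{-m\kappa}\ge h^\kappa$. ∎

**THEOREM 7:** *Under the assumptions of Section 2, suppose $\theta\wedge(d\theta)^d$ does not vanish along $N$. Then the following functions $w:J\to N^\perp$ occur:*

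*(i) if $d=0$, every function in $H^1$;*

*(ii) if $d=1$, every Hölder function with exponent $21/22$;*

*(iii) if $d\ge32$, every Hölder function with exponent $\frac12+3/\log_2(2d)$.*

PROOF: We verify (4.1). For (i), take $p_t=t+\int_0^t|w'|^2$ and use the Cauchy–Schwarz inequality. For the other parts, if $0<\kappa\le1$ and $w$ is Hölder with exponent $(1+\kappa)/2$, then $h+|\Delta w|^2/h\le Ch^\kappa$. The paths of Lemma 6 therefore satisfy (4.1). ∎

The exponent in (iii) tends to $1/2$ as $d$ grows. In that range the Hölder estimate is thus nearly the only restriction on the regularity of $\varphi$. We do not know the best exponent for any fixed $d\ge1$.

One more construction is needed, to separate (b) from (c). Here the plane path makes short rapid turns on smaller and smaller circles, and rests at the origin between them.

**LEMMA 8:** *There are bounded functions $\eta:J\to R^2$ and $\zeta:J\to R$ such that $\zeta$ has unbounded variation and*

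$$|\Delta\zeta|^2\le18h\,(\Delta\zeta+\eta_s\times\eta_t)\qquad(s<t). \tag{4.3}$$

PROOF: We first construct a family of well separated intervals, then define the two functions on them, and finally check (4.3).

Put $\delta_m=1/(3m^2)$ for $m\ge2$. The cells of generation $m$ will be closed intervals of a common length $\ell_m$. The only cell of generation 2 is $J$. From the center of each cell of generation $m$ delete an open interval of length $3\delta_m\ell_m$, and call its closed middle third an *active interval* of generation $m$. Divide the two remaining pieces into equal cells of length $\ell_{m+1}\le\delta_m^2\ell_m$. The cells of each generation have total length at least $\prod_{m\ge2}(1-m^{-2})=\frac12$.

Distinct active intervals of generations $m\le m'$ are at distance at least $\frac12\sqrt{\ell_m\ell_{m'}}$. Indeed, if $m=m'$ the distance is at least $(1-\delta_m)\ell_m$. If $m<m'$, the second interval misses the deleted interval containing the first, so the distance is at least $\delta_m\ell_m\ge\sqrt{\ell_m\ell_{m'}}$.

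On an active interval $Y$ of generation $m$, let $\eta_t$ move uniformly through one radian, counterclockwise, on the circle of radius $\frac12\sqrt{\ell_m}$ about the origin. On the middle half of $Y$, let $w$ be a sawtooth function with slopes $\pm m$, vanishing at both ends, with $|w|\le|Y|/32$. Let $\eta$ and $w$ be zero wherever they have not been defined, and put $\zeta_t=t+w_t$.

The variation of $w$ on $Y$ is $\ell_m/(6m)$, so generation $m$ contributes at least $1/(12m)$. Hence $\zeta$ has unbounded variation.

If $s$ and $t$ lie in the same active interval, of generation $m$, then

$$\eta_s\times\eta_t=\tfrac14\ell_m\sin\frac h{\delta_m\ell_m}\ge\tfrac38m^2h .$$

Thus $\Delta\zeta+\eta_s\times\eta_t\ge(1-m+\frac38m^2)h\ge\frac18m^2h$, while $|\Delta\zeta|\le\frac32mh$. This gives (4.3).

Otherwise the separation estimate gives $|\eta_s\times\eta_t|\le h/2$, and the choice of $w$ gives $|w_s|,|w_t|\le h/8$. Thus $\Delta\zeta+\eta_s\times\eta_t\ge h/4$ and $|\Delta\zeta|\le5h/4$, which again gives (4.3). ∎

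PROOF OF NECESSITY IN THEOREM 1: For (a), apply Theorem 7(i) to a function in $H^1$ that is not Lipschitz.

For (c), apply Theorem 7(ii) to a nonzero vector of $N^\perp$ multiplied by

$$W(t)=\sum_{j\ge0}2^{-21j/22}\cos(2^j\pi t).$$

The function $W$ is Hölder with exponent $21/22$ and has a finite derivative nowhere [9].

Now suppose the condition in (b) fails. If the condition in (c) also fails, the example just given has unbounded variation. Otherwise Lemma 3 applies with $\beta\ne0$. Choose $u^0,e\in N^\perp$ with $\beta_{u^0}(e)=1$. The function

$$\chi(v)=\int_0^v\beta_{u^0+re}(e)\,dr$$

is a diffeomorphism near zero, with $\chi(0)=0$ and $\chi'(0)=1$.

Take $\eta_t$ and $\zeta_t$ from Lemma 8, and for small $\varepsilon>0$ put $v_t=\chi^{-1}(\varepsilon\zeta_t)$. Then $v$ has unbounded variation and $|\Delta v|\le2\varepsilon|\Delta\zeta|$. An affine right inverse of the surjection in Lemma 3 provides a bounded family $x_t$ with

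$$Px_t=u^0+v_te,\qquad\eta(x_t)=\sqrt\varepsilon\,\eta_t .$$

For sufficiently small $\varepsilon$,

$$h\,\Theta(x_s,x_t)=\varepsilon h(\eta_s\times\eta_t+\Delta\zeta)\ge\tfrac{\varepsilon}{18}|\Delta\zeta|^2\ge\Lambda|e|^2|\Delta v|^2 .$$

Thus (2.3) holds. Proposition 2 gives an admissible $M$ for which $\varphi$ has unbounded variation. ∎

## 5. APPLICATION TO COMPLEMENTARITY AND CONVEX PROGRAMMING.

The operators in Section 4 came from an abstract extension. We now show that, with more variables, the same behavior appears in familiar problems. The lifting we use is the one underlying Fitzpatrick's representation of monotone operators [8].

**THEOREM 9:** *Let $w:J\to R$ satisfy $|\Delta w|\le\frac16h^{21/22}$ for all $s<t$.*

*(i) There are a closed convex cone $\mathcal C\subset R^{11}$, with dual cone $\mathcal C^*$, and positive semidefinite matrices $\hat A_t$ and vectors $\hat a_t$, both affine in $t$, with the following property. For each $t\in J$ the problem*

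$$X\in\mathcal C,\qquad\hat A_tX+\hat a_t\in\mathcal C^*,\qquad\langle X,\hat A_tX+\hat a_t\rangle=0 \tag{5.1}$$

*has a nonempty bounded solution set, and every solution has first coordinate $w_t$.*

*(ii) There is a compact family of linear inequalities in $(u,\xi^1,\xi^2,z,r)\in R^5$, with coefficients affine in $t$, with the following property. For each $t\in J$ the system satisfies Slater's condition, the function $u^2+r$ has a nonempty bounded set of minimizers subject to it, and every minimizer has $u=w_t$.*

PROOF: Use the last example in the table of Section 2, namely

$$x=(u,\xi^1,\xi^2,z),\qquad A_tx=(u,\,t\xi^2,\,-t\xi^1,\,0),\qquad a_t=(0,0,0,-t).$$

Put $x_t=(w_t,p_t)$, with $p$ from Lemma 6(i), and $y_t=-A_tx_t-a_t$. Here $\Theta(x_s,x_t)=\tau(p_s,p_t)$, so (2.3) holds. Hence

$$\langle x_s-x_t,y_s-y_t\rangle\ge0\qquad(s,t\in J). \tag{5.2}$$

(i) Let $D\subset R^9$ be the convex hull of the points $Z_s=(x_s,y_s,\langle x_s,y_s\rangle)$, $s\in J$. It is compact. Define

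$$T_t(x,y,r)=(2A_tx+2a_t+y,\,-x,\,1).$$

Then $T_t(Z_t)=(-y_t,-x_t,1)$, and $\langle T_t(Z_t),Z_s-Z_t\rangle$ equals the left side of (5.2). Thus $Z_t$ solves the variational inequality for $T_t$ over $D$.

Now set

$$\mathcal C=\{(\rho Z,\rho,\lambda)\mid Z\in D,\ \rho\ge0,\ \lambda\in R\},\qquad\hat A_t(Z,\rho,\lambda)+\hat a_t=(T_t(Z),\,\lambda,\,1-\rho).$$

A point $(Z,\rho,\lambda)$ solves (5.1) exactly when $\rho=1$, $Z$ solves the variational inequality, and $\lambda=-\langle T_t(Z),Z\rangle$. The solution set is therefore nonempty and bounded. The symmetric part of $\hat A_t$ is $\operatorname{diag}(2,0,\dots,0)$, so all solutions have the same first coordinate, which must be $w_t$.

(ii) Confine $x$ to a box containing every $x_t$ in its interior, and impose

$$r\ge\langle x-x_s,\;A_tx+a_t+y_s\rangle-u^2\qquad(s\in J). \tag{5.3}$$

Since $\langle x,A_tx\rangle=u^2$, the right side is affine in $x$. Its coefficients are affine in $t$ and continuous in $s$. Taking $r$ large gives Slater's condition.

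The constraint with $s=t$ says that $u^2+r\ge(u-w_t)^2$. By (5.2), the point $(x_t,-w_t^2)$ is feasible, and its objective value is zero. Hence the minimum is zero, and each minimizer has $u=w_t$ and $r=-w_t^2$. ∎

Taking $w$ to be a small multiple of $W$, we obtain problems in which a uniquely determined coordinate of the solution is nowhere differentiable in $t$. Such examples cannot be semialgebraic, since a semialgebraic function of one variable is piecewise analytic. In particular the cone $\mathcal C$ is then not polyhedral.

In Theorem 1 the line is fixed and $M$ is arbitrary. Our last result fixes $M$ instead. It uses the fact that the skew matrices have a basis consisting of matrices of rank two.

**THEOREM 10:** *Fix a symmetric positive semidefinite $S$ and a maximal monotone $M$. Let $U$ be an open set of pairs $(K,a)$, with $K$ skew, on which $-a\in\operatorname{int}\operatorname{im}(S+K+M)$. Then the function $(K,a)\mapsto Sx$, where $x$ solves (1.1) with $A=S+K$, belongs to $W^{1,2}_{\rm loc}(U)$.*

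PROOF: We may assume $S\ne0$. Use the entries $K_{ij}$, $i<j$, and $a^i$ as coordinates, and take a compact box in $U$. The boundedness argument of Proposition 2 applies to any small change of $(K,a)$. Hence all solutions over the box satisfy $|x|\le R$ for some $R$.

Apply (2.4) on a segment in the box parallel to a coordinate axis; the constant $\mu$ depends only on $S$. If the coordinate is $a^i$, then $\Theta(x,x')=x^i-x'^i$, and telescoping gives $\mu\int|u'|^2\le2R$. If it is $K_{ij}$, then $\Theta(x,x')=x^ix'^j-x^jx'^i$, and Lemma 4(ii) gives $\mu\int|u'|^2\le2\pi R^2$.

These bounds are the same for all segments. It follows that the function is continuous on the box and absolutely continuous on every coordinate segment. By Fubini's theorem its partial derivatives are square integrable, which proves the assertion. ∎

Thus, for fixed $M$ and $S$, the function $Sx$ is locally of class $H^1$ on almost every line through $U$ in any given direction. By Theorem 1, however, every segment whose direction violates the condition in (c) is exceptional for some $M$.
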